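# SUPERLINEAR SOLUTION OF GENERALIZED EQUATIONS FROM FUNCTION VALUES: TWO CHARACTERIZATIONS OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorems of Dennis-Moré type tell when a quasi-Newton sequence converges superlinearly, but not whether superlinear convergence can be obtained from function values. We decide this for strongly regular generalized equations $f(x)+F(x)\ni0$ from a Banach space $X$ to separable Banach spaces. Here $F$ is known, $f$ is strictly differentiable at the solution, and a good initial approximation of the derivative is given. Methods are deterministic, evaluate $f$ exactly at points of the closed span of the domain of $F$, and are charged only for these evaluations. When the initial error in the derivative is compact, r-superlinear convergence is attainable for all such problems if and only if $X$ is an Asplund space. When it has finite rank, the exact condition is that all nonempty bounded subsets of $X^*$ have relatively weak\* open pieces of finite shattering dimension at each scale. This holds in Asplund spaces, in spaces of nontrivial type and in some spaces of neither kind, but not in every space without a copy of $\ell^1$. The negative results hold for linear $f$, however the evaluations are grouped into iterations.

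**Key Words.** quasi-Newton method, generalized equation, superlinear convergence, Asplund space, shattering dimension, lower complexity bound.

**AMS Subject Classification (2020)** 49J53, 65J15, 46B22, 65Y20.

The theorem of Dennis and Moré [6] reduces superlinear convergence of a quasi-Newton method to the accuracy of its matrices along the steps. Dontchev [8] carried this criterion over to the generalized equation

$$f(x)+F(x)\ni0, \tag{1}$$

where $f:X\to Y$ and $F:X\rightrightarrows Y$ act between real Banach spaces, and to the iteration

$$f(x_k)+B_ks_k+F(x_{k+1})\ni0,\qquad s_k=x_{k+1}-x_k. \tag{2}$$

The sufficiency part reads as follows; see also [5, Theorem 6.3].

**Theorem 1** (Dennis-Moré [6], Dontchev [8]). *Let $f$ be strictly differentiable at a solution $\bar x$ of* (1), *and let $f+F$ be strongly subregular at $\bar x$ for $0$. A sequence $x_k\to\bar x$ which satisfies* (2) *and $\|(B_k-Df(\bar x))s_k\|=o(\|s_k\|)$ converges q-superlinearly.*

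The sequel [9] treats inexact steps and nonsmooth functions, and ends by asking for methods which fulfil conditions of this kind. In infinite dimensions the standard hypothesis is that the initial error $B_0-Df(\bar x)$ is small and compact. For Lipschitz $Df$, Broyden's method is then superlinear in Hilbert spaces, both for equations [12, 14] and for generalized equations [3]. Hwang and Kelley [13] treat Banach spaces with an auxiliary inner product, and nonsmooth variants appear in [1, 17]. These results concern particular updates and rest on Hilbert space geometry.

In this paper we determine the spaces $X$ in which any method using function values can be superlinear. The answer for compact initial errors differs from the answer for errors of finite rank.

We first fix the setting. Put $g=B_0-f$. Suppose that $f$ is strictly differentiable at $\bar x$, that (1) is strongly regular there, and that $B_0$ is close to $Df(\bar x)$. Then $(B_0+F)^{-1}$ has a single-valued Lipschitz localization $R$ around $g(\bar x)$ for $\bar x$, see [10], and (1) becomes

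$$x=R(g(x)). \tag{3}$$

After scaling the norm of $Y$ we may assume that

$$R:Y\to X\ \text{ is 1-Lipschitz},\qquad g:X\to Y\ \text{ is }\tfrac12\text{-Lipschitz}. \tag{4}$$

We impose (4) globally throughout. The methods we construct use only points within a fixed multiple of the initial residual from the solution, so they apply unchanged to the local problem. Conversely, (3) under (4) is a strongly regular problem (1), with $f=-g$, $F=R^{-1}$ and $B_0=0$. No differentiability or semismoothness is required of $R$.

Let $\mathcal K$ be the class of functions $g$ as in (4) which have a compact Fréchet derivative at the solution $\bar x$ of (3). Let $\mathcal F$ be the subclass for which this derivative has finite rank. Let $Z_R$ be the closed linear span of $R(Y)$.

A *method for $R$* is a deterministic rule which selects points $x_0,x_1,\ldots$ in $Z_R$, where $x_k$ may depend in any way on $R$ and on $g(x_0),\ldots,g(x_{k-1})$. From now on $k$ counts evaluations. The method is *superlinear for $g$* if $\|x_k-\bar x\|^{1/k}\to0$. Lower bounds are stated for

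$$\mathrm{err}_k=\min_{i\le k}\|x_i-\bar x\|.$$

A q-superlinear iteration with a bounded number of evaluations per step has $\mathrm{err}_k^{1/k}\to0$, once its iterates are included among the evaluation points.

**Theorem 2** (compact initial error).

*(i) If $X$ is an Asplund space and $Y$ is separable, then for every $R$ there is a method which is superlinear for all $g\in\mathcal K$.*

*(ii) If $X$ is not an Asplund space, there exist $R:c_0\to X$ and $c>0$ with the following property. For every method for $R$ there is a linear $g\in\mathcal K$ such that $\mathrm{err}_k\ge c^k$ for all $k\ge1$.*

Denote the unit balls of $X$ and $X^*$ by $\mathbb B$ and $\mathbb B^*$. A *piece* of $K\subset X^*$ is a nonempty relatively weak\* open subset of $K$. The space $X$ is Asplund exactly when every nonempty bounded $K\subset X^*$ has pieces of arbitrarily small diameter, and exactly when every separable subspace of $X$ has a separable dual [18].

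A set $A\subset X^*$ is said to *$\varepsilon$-shatter* $z_1,\ldots,z_n\in\mathbb B$ if there are reals $c_i$ such that for each $s\in\{-1,1\}^n$ some $\varphi\in A$ satisfies $s_i(\varphi(z_i)-c_i)\ge\varepsilon$ for all $i$. Let $\mathrm{vc}(A,\varepsilon)$ be the supremum of such $n$. This is the fat-shattering dimension of learning theory [2]. We introduce the following property of $X$:

**(V)** *For each $\varepsilon>0$, every nonempty bounded subset of $X^*$ has a piece $U$ with $\mathrm{vc}(U,\varepsilon)<\infty$.*

Requiring $\mathrm{vc}(U,\varepsilon)=0$ instead gives back the Asplund property.

**Theorem 3** (initial error of finite rank).

*(i) If $X$ has property* (V) *and $Y$ is separable, then for every $R$ there is a method which is superlinear for all $g\in\mathcal F$.*

*(ii) If $X$ fails* (V), *there exist $R:\mathbb R\to X$ and $c>0$ with the following property. For every method for $R$ there is a linear $g\in\mathcal F$ such that $\mathrm{err}_k\ge c^k$ for infinitely many $k$.*

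Newton's method solves the problems in both parts (ii) in one step. In contrast, no rule for choosing $B_k$ from boundedly many evaluations per step in $Z_R$ can guarantee a convergent sequence satisfying the condition in Theorem 1. If these problems are posed in the subspace $Z_R$, the evaluation points are unrestricted. The methods in both parts (i) evaluate $g$ only in the convex hull of $R(Y)$. They establish what is possible, and we make no claim about their arithmetic cost.

Theorem 2(i) is the easy part. The other proofs borrow several ideas: a counting argument from [2], the halving algorithm [16], Mazur's and Stegall's selection of sequences and trees [20], Lozanovskii's maximization of a product, and the colorful Helly theorem on the line. The relation between the Asplund property and (V) parallels that between the Littlestone and VCL trees of [4]. Lower bounds for scalar equations under linear information go back to Sikorski [19]. A different game which detects the Radon-Nikodým property is studied in [7].

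We begin with two consequences of the counting argument. Distances in $\mathbb R^N$ are taken in the maximum norm, and the letter $H$ always denotes a closed subspace of finite codimension in $X$.

**Proposition 4.** *Let $A\subset\mathbb B^*$ be nonempty.*

*(i) If $\mathrm{vc}(A,\varepsilon)<\infty$, then for any $z_1,\ldots,z_n\in\mathbb B$ the set $A$ contains a $4\varepsilon$-net for the seminorm $\max_i|\varphi(z_i)|$ with $e^{o(n)}$ elements, uniformly in the $z_i$.*

*(ii) If $\mathrm{vc}(A,\varepsilon)=\infty$, then for all $N$, $H$ and $\eta>0$ there are $z_1,\ldots,z_N\in\mathbb B\cap H$ such that each point of $[-\varepsilon/4,\varepsilon/4]^N$ is within $\eta$ of $(\varphi(z_i))_i$ for some $\varphi\in A$.*

**Proof.** Let $\mathcal W$ be a set of words of length $n$ over an alphabet of $q$ reals, any two of which differ by at least $\Delta>0$ in some coordinate. A *box* consists of a set $I$ of coordinates and letters $\alpha_i,\beta_i$, $i\in I$, with $\beta_i-\alpha_i\ge\Delta$. It is *realized* if every element of $\prod_{i\in I}\{\alpha_i,\beta_i\}$ is the restriction of a word in $\mathcal W$. Let $t(\mathcal W)$ be the number of realized boxes, including the empty one.

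If $|\mathcal W|\ge2$, form at least $|\mathcal W|/3$ disjoint pairs of words. By the pigeonhole principle there are $i,\alpha,\beta$ with $\beta-\alpha\ge\Delta$ such that the sets $\mathcal W_\alpha,\mathcal W_\beta$ of words with $i$th letter $\alpha,\beta$ each have at least $|\mathcal W|/(3nq^2)$ elements. Boxes realized by either set do not involve $i$, and a box realized by both can be extended to $i$. Hence $t(\mathcal W)\ge t(\mathcal W_\alpha)+t(\mathcal W_\beta)$. By induction, $|\mathcal W|\ge(3nq^2)^r$ implies $t(\mathcal W)\ge2^r$. There are at most $(nq^2+1)^m$ boxes with $|I|\le m$. So if no larger box is realized, then $\log|\mathcal W|=O(\log^2n)$ for fixed $q$ and $m$.

For (i), take functionals in $A$ at mutual distances greater than $4\varepsilon$ and round their values down to multiples of $\varepsilon$. With $\Delta=3\varepsilon$, a realized box gives an $\varepsilon$-shattered set. Thus a maximal such family has $e^{o(n)}$ elements.

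For (ii), take $2^n$ functionals which shatter $n$ vectors, and round their values down to multiples of a small $\delta\le\varepsilon$. With $\Delta=\varepsilon$ and $n$ large we obtain arbitrarily large realized boxes. Given $p$, we can therefore find one with $2pN$ coordinates, all having the same letters $\alpha,\beta$, whose vectors are within $\delta$ of each other in $X/H$. Split these vectors into $N$ groups of $p$ pairs $(u,u')$, and form $\frac1{2p}\sum(u-u')$ in each group. Move each of these $N$ vectors by at most $\delta$ into $H$, and halve it. On the resulting vectors, elements of $A$ take, up to $\delta$, all values $\big((\beta-\alpha)m_l/(4p)\big)_{l\le N}$ with integers $|m_l|\le p$. It suffices that $\delta+1/p\le\eta$. $\square$

For the positive results put $G=g\circ R$, $\bar y=g(\bar x)$ and $\rho(y)=\|G(y)-y\|$. Then

$$\tfrac12\|y-\bar y\|\le\rho(y)\le\tfrac32\|y-\bar y\|,\qquad \rho(G(y))\le\tfrac12\rho(y).$$

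A *procedure of cost $n$ and rate $\alpha>0$* starts from a point $y$ with $G(y)$ known and $r=\rho(y)>0$. It makes at most $n$ evaluations, at points of the convex hull of $R(Y)$ within $18r$ of $R(y)$. It then either reports failure or returns $y'$ with $G(y')$ known and $\rho(y')\le e^{-\alpha n}r$. It is *reliable for $g$* if it never fails when $r$ is sufficiently small.

**Proposition 5.** *For each countable family of procedures there is a method which is superlinear for every $g$ for which the family contains reliable procedures of arbitrarily large rate.*

**Proof.** Number the procedures. After $k$ evaluations, call a procedure eligible if its number, its cost and the number of its past failures are at most $k^{1/4}$. The method starts from any $y$ and works in rounds. In each round it runs an eligible procedure of largest rate, if there is one, and updates $y$ in case of success. It then replaces $y$ by $G(y)$, at the cost of one evaluation. If $\rho(y)=0$, it repeats $R(y)$ forever.

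Clearly $\rho(y)\to0$. A reliable procedure of rate $\alpha$ therefore fails only finitely often and is eventually always eligible. From then on, a successful round with $m$ evaluations multiplies $\rho$ by at most $e^{-\alpha m/2}$. Failed rounds and the current round account for $O(k^{3/4})$ of the first $k$ evaluations. All points of a round are within $20r$ of $\bar x$, where $r$ is its initial residual. Hence $\limsup\|x_k-\bar x\|^{1/k}\le e^{-\alpha/2}$. $\square$

In the next two proofs $T$ is the restriction of $Dg(\bar x)$ to the separable space $Z=Z_R$. Note that $\|T\|\le1/2$ and that, uniformly for $x,x'$ within $20r$ of $\bar x$,

$$g(x')-g(x)=T(x'-x)+o(r). \tag{5}$$

**Proof of Theorem 2(i).** Since $Z^*$ and $Y$ are separable, so is the space of compact operators from $Z$ to $Y$. Let $S$ run through a countable dense subset of its ball of radius $1/2$, and $\alpha$ through the positive integers. The procedure $(S,\alpha)$ makes the quasi-Newton step

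$$y'=G(y)+S(R(y')-R(y)),$$

evaluates $G(y')$, and tests whether $\rho(y')\le e^{-\alpha}r$. The step exists by the contraction principle, and $\|y'-y\|\le2r$. By (5), $\rho(y')\le2r\|T-S\|+o(r)$. Proposition 5 applies. $\square$

**Proof of Theorem 3(i).** We first show that, for each $\varepsilon>0$, the unit ball of $Z^*$ is a countable union of sets with finite $\mathrm{vc}(\cdot,\varepsilon)$.

Let $K$ be a nonempty weak\* closed subset of this ball. By Zorn's lemma there is a minimal weak\* compact $K'\subset\mathbb B^*$ with $K'|_Z=K$. Take a piece $U'$ of $K'$ with $\mathrm{vc}(U',\varepsilon)<\infty$. Then $K\setminus\big((K'\setminus U')|_Z\big)$ is a piece of $K$ contained in $U'|_Z$. Now let $O$ be the union of all pieces of the ball which have a countable cover of the required kind. By the Lindelöf property, $O$ has such a cover. If its complement were nonempty, a piece of the complement as just obtained would allow us to enlarge $O$. So $O$ is the whole ball. Let $\mathcal A$ be the countable family of all sets in these covers, for rational $\varepsilon$.

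*The procedure.* Its parameters are positive integers $d,L$, a rational $\varepsilon\in(0,1/8)$, sets $A_1,\ldots,A_d\in\mathcal A$, and vectors $w_1,\ldots,w_d$ of norm at most $2$ from a countable dense subset of $Y$. Put

$$M=\lceil(1+36/\varepsilon)^d\rceil,\quad P=(2M)^M,\quad \gamma=\frac1{4MP^2},\quad \eta=\frac{\gamma\varepsilon}{1000},\quad r_j=\varepsilon^jr.$$

Let $\mathcal N_0=\{y\}$. For $j\ge1$ let $\mathcal N_j$ be a maximal $r_j$-separated subset of $W=G(y)+\operatorname{span}\{w_i\}$. The *successors* of $y_j\in\mathcal N_j$ are the points $z\in\mathcal N_{j+1}$ within $9r_j$ of $y_j$. A comparison of volumes shows that there are at most $M$ of them. Each gives a *test vector*

$$v_z=(R(z)-R(y_j))/(9r_j),\qquad \|v_z\|\le1.$$

A *path* is a sequence $y_0=y,y_1,\ldots,y_L$ of consecutive successors. There are at most $M^L$ paths, and each has at most $LM$ test vectors at its points $y_0,\ldots,y_{L-1}$.

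For each path $\pi$ choose at most $2^L$ operators $S:Z\to Y$ such that every operator $\sum_i\varphi_i(\cdot)w_i$ with $\varphi_i\in A_i$ is within $\eta/2$ of one of them on all test vectors of $\pi$. If this is impossible, report failure. The pairs $(\pi,S)$ are called *hypotheses*; there are at most $(2M)^L$ of them.

Suppose $y_0,\ldots,y_j$ have been chosen. A hypothesis is *live* if its path begins in this way and it has not been deleted. Its *profile* is $(Sv_z)_z$, where $z$ runs through the successors of $y_j$. Profiles are compared in the maximum norm. A live profile is *popular* if at least a fraction $1/P$ of the live hypotheses have profiles within $4\eta$ of it. Let $\Lambda$ be a maximal set of popular profiles at mutual distances greater than $8\eta$. Then $|\Lambda|\le P$.

Choose weights $c_z\in[0,1/M]$ such that

$$\Big\|\sum_zc_z(a_z-a'_z)\Big\|\ge\gamma\max_z\|a_z-a'_z\|\quad\text{for all }a,a'\in\Lambda. \tag{6}$$

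Such weights exist. Indeed, take them independent and uniform, and condition on all but one at which the maximum is attained. A given pair then violates (6) with probability at most $2\gamma M=1/(2P^2)$.

Evaluate $g$ at the convex combination $x'=R(y_j)+9r_j\sum c_zv_z$. Select $a\in\Lambda$ for which $\sum c_za_z$ is nearest to $(g(x')-G(y_j))/(9r_j)$. Then make an inexact quasi-Newton step: select the successor $z$ which minimizes

$$\|G(y_j)+9r_ja_z-z\|, \tag{7}$$

and evaluate $G(z)$. If $\rho(z)\le4r_{j+1}$, put $y_{j+1}=z$.

Otherwise, or if $\Lambda$ is empty, a *miss* occurs. In that case evaluate $G$ at all successors, and let $y_{j+1}$ be one of least residual. Also delete the live hypotheses whose profile is not within $2\eta$ of

$$o=\big((G(z)-G(y_j))/(9r_j)\big)_z.$$

The procedure returns $y_L$ if it reaches this point within $3L$ evaluations and $\rho(y_L)\le4\varepsilon^Lr$. Otherwise it stops and reports failure. Its rate is at least $\frac13\log\frac1{4\varepsilon}$.

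*Choice of reliable parameters.* Fix $g\in\mathcal F$ and $\varepsilon$. Using an Auerbach basis, write $T=\sum_{i\le d}\varphi_i(\cdot)w_i^0$ with $\|w_i^0\|\le1$ and $\|\varphi_i\|\le1$. Choose $A_i\in\mathcal A$ containing $\varphi_i$ with $\mathrm{vc}(A_i,\eta/(16d))<\infty$. By Proposition 4(i), the required sets of at most $2^L$ operators exist when $L$ is large, whatever $y$ and the $w_i$ are. Fix such an $L$. Then choose the $w_i$ so that

$$\Big\|T-\sum_i\varphi_i(\cdot)w_i\Big\|\le\min\{\eta/2,\ \varepsilon^L/4\}.$$

For small $r$, the remainder in (5) is at most $9\eta r_L$. Since $\bar y-G(y)=T(\bar x-R(y))+o(r)$, we also have $d(\bar y,W)<r_L$.

Consider the run without the limit on evaluations. If $\rho(y_j)\le4r_j$, then $\|y_j-\bar y\|\le8r_j$. Some point of $\mathcal N_{j+1}$ is within $2r_{j+1}$ of $\bar y$; it is a successor of $y_j$ with residual at most $3r_{j+1}$. Hence the run produces a full path $\pi$, with $\rho(y_j)\le4r_j$ for all $j$.

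Some hypothesis $(\pi,S^*)$ is within $\eta$ of $T$ on all test vectors of $\pi$. At each stage its profile $a^*$ is within $2\eta$ of $o$, so it is never deleted.

Suppose $a^*$ is popular. Some $a'\in\Lambda$ is within $8\eta$ of it, so $\sum c_za'_z$ is within $10\eta$ of the measured quotient. The selected $a$ therefore satisfies $\|\sum c_z(a_z-a'_z)\|\le20\eta$. By (6),

$$\max_z\|a_z-o_z\|\le20\eta/\gamma+10\eta\le\varepsilon/18.$$

Thus (7) differs from $\rho(z)$ by at most $r_{j+1}/2$ for every successor, and no miss occurs.

At a miss, then, $a^*$ is not popular. All surviving profiles are within $4\eta$ of $a^*$, so the number of live hypotheses is divided by at least $P$. The number $m$ of misses satisfies $P^m\le(2M)^L$, that is, $m\le L/M$. The run uses at most $2L+mM\le3L$ evaluations. The procedure is reliable, and Proposition 5 completes the proof. $\square$

The negative results require two constructions. We say that a nonempty $K\subset\mathbb B^*$ *carries* a finite set $W\subset\mathbb R^N$ *within $\delta$* if the following holds. For every piece $U$ of $K$ and every $H$ there are $z_1,\ldots,z_N\in\mathbb B\cap H$ such that each $w\in W$ is within $\delta$ of $(\varphi(z_i))_i$ for some $\varphi\in U$.

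**Proposition 6.** *Consider a countable forest of rooted trees, whose vertices we call blocks. Suppose that each block $Q$ has a nonempty finite set of words $W_Q\subset\mathbb R^{N_Q}$ which is carried within $\delta_Q$ by a set $K_Q$ depending only on the tree. Suppose also that each block other than a root is labelled by a word of its parent.*

*Then one can attach to each $Q$ a list of $N_Q$ vectors in $\mathbb B$ so that, on the closed span $Z$ of all these vectors, there are functionals $p_{Q,w}$, $w\in W_Q$, with the following properties.*

*(a) The values of $p_{Q,w}$ on the vectors of $Q$ are within $\delta_Q$ of $w$, and it vanishes on the vectors of all other blocks.*

*(b) If $Q_0,\ldots,Q_k$ is a chain starting at a root, $w_t$ is the label of $Q_{t+1}$ for $t<k$, and $w_k\in W_{Q_k}$, then $\|\sum_{t\le k}p_{Q_t,w_t}\|\le3$. In particular, $\|p_{Q,w}\|\le6$.*

**Proof.** Number the blocks $1,2,\ldots$, parents before children. At step $j$ we choose the vectors of the $j$th block $Q$ and points $\varphi_{Q,w}\in K_Q$. Let $Z_{j-1}$ be the span of the earlier vectors. Let $\alpha_j$ be the point chosen for the parent of $Q$ and the label of $Q$, or any point of $K_Q$ if $Q$ is a root.

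Starting from $H_0=X$, take $H_j\subset H_{j-1}$ on which the following vanish: $\alpha_j$, all earlier points, and finitely many unit functionals that norm $Z_{j-1}$ up to a factor $2$. Apply the carrying property to $H_j$ and the piece

$$\{\varphi\in K_Q:\ \|(\varphi-\alpha_j)|_{Z_{j-1}}\|<2^{-j-1}\}.$$

All vectors chosen from step $j$ on lie in $H_j$. Hence there is a projection $P_{j-1}$ of $Z$ onto $Z_{j-1}$, of norm at most $2$, which annihilates them. The functional $p_{Q,w}=(\varphi_{Q,w}-\alpha_j)\circ(I-P_{j-1})$ satisfies (a). On $Z$ it differs from $\varphi_{Q,w}-\alpha_j$ by at most $2^{-j}$ in norm. These differences telescope along a chain, which gives (b). $\square$

**Proposition 7.** *To each node $\tau$ of a countable rooted tree attach $y_\tau\in Y$, $r_\tau>0$ and $b_\tau\in\mathbb B$, where $Y\ne\{0\}$. Suppose that the balls $\mathbb B_{2r_{\tau'}}(y_{\tau'})$ of the children $\tau'$ of each $\tau$ are disjoint and contained in $\mathbb B_{r_\tau}(y_\tau)$. Then*

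$$R(y)=\sum_\tau\min\{r_\tau,\ (2r_\tau-\|y-y_\tau\|)_+\}\,b_\tau$$

*is 1-Lipschitz. If $(\sigma_n)$ is an infinite branch and $\bar y=\lim y_{\sigma_n}$, then $R(\bar y)=\sum_nr_{\sigma_n}b_{\sigma_n}$.*

**Proof.** At any $y$ the nonzero terms lie on one branch, along which the radii decrease geometrically. Each coefficient is 1-Lipschitz and varies only in the shell $r_\tau\le\|y-y_\tau\|\le2r_\tau$. The open shells are disjoint, so along a segment the total variations of all coefficients add up to at most its length. The last assertion follows from $\bar y\in\mathbb B_{r_{\sigma_n}}(y_{\sigma_n})$. $\square$

We will also use the following fact, which follows by comparing support functions.

**(C)** *A compact convex set which comes within $a$ of each point of $[-2a,2a]^N$ contains $[-a,a]^N$.*

**Proof of Theorem 3(ii).** After scaling, there are a nonempty $K\subset\mathbb B^*$ and $a\in(0,1/8]$ such that $\mathrm{vc}(U,8a)=\infty$ for every piece $U$ of $K$. By Proposition 4(ii), $K$ carries every finite subset of every cube $[-2a,2a]^N$ within every $\delta>0$.

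*The vectors.* Let $T_j$ be the ternary tree of depth $2j$, and let $\eta_j=2^{-j}a^2/24$. A block of *order $j$* has its vectors indexed by $T_j$. Its words form a finite $\eta_j$-net of $[-2a,2a]^{T_j}$, and its tolerance is $\eta_j$. The root has order $1$. A block of order $j$ has one child of each order $j'>j$, and each of its words labels infinitely many children.

Apply Proposition 6. By (C), applied to the convex hull of the $p_{Q,w}$, every array $u$ of values on the vectors of one block, extended by zero to the other blocks, defines a functional on $Z$ with

$$\|u\|\le6\|u\|_\infty/a. \tag{8}$$

Let $\chi_Q$ be the sum of the functionals $p$ over the proper ancestors of $Q$, taken with the labels leading to $Q$. Then $\|\chi_Q\|\le3$, and $\chi_Q$ vanishes on the vectors of $Q$.

*The mapping $R$.* Start with a copy of $T_1$ for the root block. Below each leaf of a copy belonging to a block $Q$, attach a copy of $T_{j'}$ for each child of $Q$, where $j'$ is its order. Continue indefinitely. Each node $\tau$ receives the corresponding vector $b_\tau$ of its block.

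Put $\kappa=a/32$ and $\lambda=\kappa/8$. At the root take $y_\tau=0$ and $r_\tau=1$. For a child $\tau'$ of $\tau$ set $y_{\tau'}=y_\tau+\kappa r_\tau\theta_{\tau'}$, where:

- the three children within a copy have $\theta_{\tau'}=-1,0,1$ and $r_{\tau'}=\lambda r_\tau$;
- the root of an attached copy of $T_{j'}$ has $\theta_{\tau'}=2^{-j'}$ and $r_{\tau'}=2^{-j'}\lambda r_\tau$.

Proposition 7 gives $R:\mathbb R\to Z$. Suppose that $\|\xi\|\le16$ and that, along a branch,

$$\xi(b_{\sigma_n})=a\theta_{\sigma_{n+1}}\quad\text{for all }n. \tag{9}$$

Then $g=\xi/32$ satisfies $g(R(\bar y))=\bar y$ for $\bar y=\lim y_{\sigma_n}$. So $\bar x=R(\bar y)$.

*Answering an evaluation.* Call a weak\* compact convex set $V\subset Z^*$ *free at $\tau$* if its elements realize every assignment of values in $[-a,a]$ to the vectors of $\tau$ and of its descendants in the same copy. Given a method, we maintain a node $\tau$ and a set $V$ free at $\tau$. All $\xi\in V$ will satisfy (9) on the way to $\tau$, and $\xi/32$ will agree with all answers given so far. Initially $V$ consists of the arrays on the root block with $\|u\|_\infty\le2a$.

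Let the method ask for $g(x)$, and suppose $\tau$ is at least two levels above the leaves of its copy. For $t=\pm1$, a child $i\in\{-1,0,1\}$, and an assignment $u$ of values in $[-a,a]$ on the subtree of this child within the copy, put

$$J_i^t(u)=\{\xi(x):\ \xi\in V,\ \xi(b_\tau)=ta,\ \xi\text{ realizes }u\}.$$

These are compact intervals. By freeness, $J_i^t(u)$ meets $J_{i'}^t(u')$ whenever $i\ne i'$. If the intervals $J_i^t(\cdot)$ have no common point, then two of them are disjoint. A point between these two lies in all intervals $J_{i'}^t(\cdot)$ with $i'\ne i$.

So for each $t$ at most one child lacks a common point, and some child $i$ has common points $v^t$ for both values of $t$. Let $v=\frac{1+i}2v^1+\frac{1-i}2v^{-1}$. By convexity, the set

$$\{\xi\in V:\ \xi(b_\tau)=ia,\ \xi(x)=v\}$$

is free at child $i$. We pass to this child and this set, and answer $v/32$.

We then descend once more, imposing (9), to whichever child $\tau'$ with $\theta_{\tau'}=\pm1$ has its center farther from $v/32$. Freeness is preserved. For any branch through $\tau'$ and any $g$ as above which agrees with the answer,

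$$\|x-\bar x\|\ge2|g(x)-\bar y|\ge r_{\tau'}. \tag{10}$$

In this way a copy of $T_j$ serves $j$ evaluations.

*Passing to the next block.* In a block $Q$ of order $j$ we also maintain that each $\xi\in V$ has the form

$$\xi=\chi_Q+u+e,\qquad u\text{ an array on }Q,\quad\|u\|_\infty\le2a,\quad\|e\|\le a(1-2^{1-j}). \tag{11}$$

By (8) this gives $\|\xi\|\le16$.

At a leaf $\tau$, choose $\xi^0,\xi^1\in V$ with values $0$ and $a$ at $b_\tau$. The array $u$ of $\xi^0$ is within $2\eta_j$ of some $p_{Q,w}$ in the maximum norm, hence within $2^{-j-1}a$ of it in $Z^*$. Let $\Pi$ be a bounded projection of $Z$ onto the span of the past evaluation points and of the vectors $b_\sigma$ on the way to $\tau$, including $b_\tau$. For a child $Q'$ of order $j'$ with label $w$, put

$$V'=\{\xi^0+2^{-j'}(\xi^1-\xi^0)+u'-u'\circ\Pi:\ u'\text{ an array on }Q',\ \|u'\|_\infty\le2a\}.$$

These functionals satisfy all earlier constraints and take the value $2^{-j'}a$ at $b_\tau$.

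The functionals $u'$ have norm at most $12$ and vanish on all blocks except $Q'$. Since $\Pi$ has finite rank, $\sup_{u'}\|u'\circ\Pi\|\to0$ as $j'\to\infty$. Choose $j'$ so large that $2^{-j'}\le\lambda r_\tau$ and

$$\|2^{-j'}(\xi^1-\xi^0)-u'\circ\Pi\|\le2^{-j-1}a\quad\text{for all }u'.$$

Then $V'$ satisfies (11) for $Q'$. By (C), it is free at the root of the corresponding copy, and we continue there.

At the end of this copy the current radius is $2^{-j'}\lambda^{2j'+1}r_\tau\ge(\lambda^2/4)^{j'}$, and the index $k$ of the last evaluation is at least $j'$.

Finally, take a weak\* cluster point $\xi$ of elements of the successive sets $V$, and extend it to $X$ with the same norm. It satisfies (9), and $g=\xi/32$ agrees with every answer. By (10), $\mathrm{err}_k\ge(\lambda^2/4)^k$ infinitely often. $\square$

For spaces such as $C[0,1]$, $L^1(0,1)$ and $L^\infty(0,1)$ the argument gives more.

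**Corollary 8.** *If $X$ contains a copy of $\ell^1$, then the bound in Theorem 3(ii) can be achieved for all $k\ge1$, even against methods which may evaluate $g$ anywhere in $X$.*

**Proof.** Index vectors $b_\tau\in\mathbb B$ with $\|\sum c_\tau b_\tau\|\ge a\sum|c_\tau|$, $0<a\le1/8$, by a single infinite ternary tree. By the Hahn-Banach theorem, $V=\mathbb B^*$ is free at the root. Define $R$ and answer all evaluations as above. Then $\mathrm{err}_k\ge\lambda^{2k+2}$. $\square$

By Theorem 3(i), operators of finite rank cannot prove Theorem 2(ii) in a non-Asplund space with property (V). The substitute for cubes of fixed size is the following fact, valid in every non-Asplund space. What matters is that the side of the cube decreases more slowly than $1/N$ by a power of $N$.

**Proposition 9.** *If $X$ is not Asplund, then for every $N$ there are $a\ge1/(100\sqrt N)$ and a set $K\subset\mathbb B^*$ which carries $\{-a,a\}^N$ within $a/4$.*

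**Proof.** Take a nonempty $K_0\subset\mathbb B^*$ all of whose pieces have diameter greater than some $\varepsilon>0$. Let $I=\{-1,1\}^N$ and $n=2^N$, and put

$$a=\frac1{52Nn}\sum_{i\in I}|i_1+\cdots+i_N|.$$

By Khinchin's inequality, $a\ge1/(52\sqrt{3N})\ge1/(100\sqrt N)$. Fix $\delta>0$, the reciprocal of an integer, with $\delta\le a\varepsilon/(63n)$.

Say that $t\in\mathbb R^I$ *occurs* in a tuple $(U_i)_{i\in I}$ of pieces of $K_0$ if for every $H$ there are $z\in\mathbb B\cap H$ and $\varphi_i\in U_i$ with $|\varphi_i(z)-t_i|<\delta$ for all $i$. A vector which does not occur in a tuple does not occur in any smaller tuple. After finitely many shrinkings we may therefore assume that each point of the grid $\delta\mathbb Z^I\cap[-1,1]^I$ either does not occur in $(U_i)$, or occurs in every tuple of pieces $V_i\subset U_i$.

Let $\Gamma$ be the set of grid points of the second kind, and let $C$ be its convex hull. Intersecting subspaces which witness non-occurrence, we obtain $H_0$ such that

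$$(\varphi_i(z))_i\text{ is within }\delta\text{ of }\Gamma\quad\text{for all }z\in\mathbb B\cap H_0,\ \varphi_i\in U_i. \tag{12}$$

The set $\Gamma$ is symmetric. It is also closed under replacing a coordinate by zero, since $H$ may be shrunk to annihilate a point of $U_i$. Consequently, if $t\in C$, then $(\pm t_i/2)_i\in C$ for every choice of signs.

The image of $\mathbb B$ in $X/H_0$ is totally bounded. So there is a finite set $E\subset\mathbb B$ such that each $x\in\mathbb B$ is within $\delta$ of $e+3z$ for some $e\in E$ and $z\in\mathbb B\cap H_0$. Shrink the $U_i$ so that each $e\in E$ oscillates by less than $\delta$ on them. With $z$ depending only on $x$, we then have

$$|(\varphi-\varphi')(x)|\le3\delta+3|\varphi(z)|+3|\varphi'(z)|\quad\text{for all }\varphi,\varphi'\in U_i,\ i\in I. \tag{13}$$

Since $\operatorname{diam}U_i>\varepsilon$, (12) and (13) show that $\Gamma$ contains a positive multiple of the $i$th unit vector, of length at least $\varepsilon/7$.

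Let $\bar t$ maximize $\prod_it_i$ over the nonnegative vectors of $C$. Then $\bar t_i>0$, and the optimality condition reads $\sum_it_i/\bar t_i\le n$ for all $t\in C$. It follows that

$$\bar t_i\ge\frac\varepsilon{7n},\qquad \sum_i|t_i|/\bar t_i\le2n\quad\text{for all }t\in C. \tag{14}$$

Fix $\varphi_i^0\in U_i$ and define

$$K=\Big\{\sum_i\frac{\varphi_i-\varphi_i^0}{13n\bar t_i}:\ \varphi_i\in U_i\Big\}.$$

By (12)–(14), its elements have norm at most $(12+63n\delta/\varepsilon)/13\le1$.

Let a piece $U$ of $K$ and a subspace $H$ be given. There are pieces $V_i\subset U_i$ such that every choice of $\varphi_i\in V_i$ gives an element of $U$. Pick $\alpha_i\in V_i$, and shrink $H$ so that all $\alpha_i$ and $\varphi_i^0$ vanish on it.

Any finite list of elements of $\Gamma$ can be realized within $\delta$ by a list of vectors in $\mathbb B\cap H$ and a single tuple $\psi_i\in V_i$. Indeed, realize them one after another, each time shrinking the pieces so that the strict inequalities persist. By taking convex combinations, the same holds for $C$. So there are $z_1,\ldots,z_N\in\mathbb B\cap H$ and $\psi_i\in V_i$ with

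$$|\psi_i(z_l)-i_l\bar t_i/2|<\delta\quad\text{for all }i\in I,\ l\le N.$$

Given $s\in\{-1,1\}^N$, take $\varphi_i=\psi_i$ if $\langle i,s\rangle>0$, and $\varphi_i=\alpha_i$ otherwise. Up to an error of at most $7n\delta/(13\varepsilon)\le a/4$, the value at $z_l$ of the resulting element of $U$ is

$$\frac1{26n}\sum_{\langle i,s\rangle>0}i_l=as_l.$$

The equality holds because $\sum_{\langle i,s\rangle>0}i_ls_l$ does not depend on $l$, while its sum over $l$ is $\frac12\sum_i|\langle i,s\rangle|$. $\square$

In the last construction each evaluation will be neutralized by small values placed on branches which the solution does not follow. Proposition 9 makes these values cheap in norm. Their binary digits are recorded in remote coordinates of the solution, which allows Proposition 6(b) to bound their sum over all times.

**Proof of Theorem 2(ii).** Below $C$ denotes absolute constants, and $\lambda\in(0,1/7]$ is an absolute constant fixed at the end.

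*The tree.* Split the coordinates $i=1,2,\ldots$ of $c_0$ into consecutive groups. The $j$th group consists of $16^j$ *free* and $2^j$ *storage* coordinates. If $j(i)$ is the group of $i$, then $j(i)\le i\le18^{j(i)}$.

A *move* is a sequence of bits $s_n=(s_{n,i})_i$ in $\{0,1\}$, and moves are made at times $n=0,1,\ldots$. A *node of depth $k$* is an assignment of values to the finitely many bits $s_{n,i}$ with $n+j(i)\le k$. Ordered by restriction, the nodes form a tree. For a node $\tau$ of depth $k$ define $y_\tau\in c_0$ and $r_\tau$ by

$$(y_\tau)_i=\sum_{n:\ n+j(i)\le k}\lambda^{n+j(i)}s_{n,i},\qquad r_\tau=\lambda^k/5.$$

The centers of its children are within $\lambda^{k+1}$ of $y_\tau$ and at distance $\lambda^{k+1}$ from each other. So the balls are arranged as Proposition 7 requires.

An *$(m,h)$-layer* is a maximal set of nodes of depth $m+h$ which agree on all their bits with $n<m$. Put $D_h=2^{16^h}$. The cardinality $N_h$ of a layer satisfies

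$$\log_2N_h=\sum_{j=1}^h(h-j+1)(16^j+2^j)\le\tfrac53\,16^h.$$

Let $a_h,K_h$ be given by Proposition 9 for $N=N_h$. Put $\omega_0=1$ and $\omega_h=4^h/(D_h-1)\le1$ for $h\ge1$. Then

$$\omega_h/a_h\le C\,4^hD_h^{-1/6}. \tag{15}$$

*The vectors.* A *register* is a quadruple of integers $\nu=(i,h,l,d)$ with $i\ge1$ and $h,l,d\ge0$. Put $|\nu|=i+l+d+2\cdot16^h$. List the registers in order of nondecreasing $|\nu|$. The position $q_\nu$ of $\nu$ in this list is at most $|\nu|^4$. Set

$$j_\nu=|\nu|+q_\nu,\qquad \Delta_\nu=l+j_\nu\le3|\nu|^4,\qquad \gamma_\nu=|\nu|^{-6}/3.$$

Then $\sum\gamma_\nu\le1$, the $j_\nu$ are distinct, $j_\nu>j(i)$, and $2^{j_\nu}\ge N_h$. We reserve $N_h$ storage bits of group $j_\nu$ for $\nu$. In each move they record a word in $\{-a_h,a_h\}^{N_h}$.

The blocks are the pairs $(\nu,L)$, where $L$ is an $(m,h)$-layer for some $m\ge0$ and $h$ is the second entry of $\nu$. The vectors of this block are indexed by the nodes of $L$, in a fixed order. Its words are $\{-a_h,a_h\}^{N_h}$, carried by $K_h$ within $a_h/4$.

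The block is a root if $m<\Delta_\nu$. Otherwise its parent is $(\nu,L')$, where $L'$ is the $(m-\Delta_\nu,h)$-layer containing ancestors of the nodes of $L$. Its label is the word recorded for $\nu$ in move $m-\Delta_\nu+l=m-j_\nu$. The bits of this word are common to all nodes of $L$, so the label is well defined.

Apply Proposition 6. A node $\tau$ of depth $k\ge h$ lies in exactly one $(k-h,h)$-layer. It thus has a vector $z_{\nu,\tau}$ for each register with second entry $h\le k$. Put

$$b_\tau=\sum_\nu\gamma_\nu z_{\nu,\tau}\in\mathbb B,$$

and let $R:c_0\to X$ be given by Proposition 7. Let $Z_0\supset Z_R$ be the closed span of the $b_\tau$. We identify a functional on $Z_0$ with the array of its values on the $b_\tau$.

Fix $i,h,l$, an $(m,h)$-layer $L$, and an array $\zeta$ supported on $L$ with entries in $[-1,1]$. Any vector in $[-2a_h,2a_h]^{N_h}$ is within $a_h$ of a word $w$. It is therefore within $\frac58\cdot2a_h$ of the values of $p_{(\nu,L),w}$ on its block. Applying this to successive remainders, we find words $w_d$ such that

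$$\zeta=\sum_{d\ge0}\frac{(5/8)^d}{2a_h\gamma_\nu}\,p_{(\nu,L),w_d}\quad\text{on }Z_0,\qquad\nu=(i,h,l,d). \tag{16}$$

The series converges in norm. Taking $i=1$ and $l=0$ shows that $\zeta$ is a functional of norm at most $C16^{6h}/a_h$. In particular, the coordinate functionals $e_\tau$, defined by $e_\tau(b_\sigma)=\delta_{\tau\sigma}$, are continuous. Moreover, by (15), any series $\sum_h\omega_h\zeta_h$ converges in norm if each $\zeta_h$ is such an array on an $(m,h)$-layer.

*The answers.* Let a method be given. Before time $m$ we have made the moves $s_0,\ldots,s_{m-1}$ and answered $x_0,\ldots,x_{m-1}$. Let $L_m(h)$ be the $(m,h)$-layer consistent with these moves, and let $L_m=\bigcup_hL_m(h)$. The layer $L_m(0)$ consists of a single node $\sigma_m$, and $L_{m+1}\subset L_m$.

At time $m$ the method presents $x_m$. We construct a vector $\tilde x_m$ and a functional $u_m$ such that $\mu_m=u_m(\tilde x_m)$ is positive unless $u_m=0$. First choose

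$$\tilde x_m\in x_m+\operatorname{span}\{\tilde x_k:k<m\}\quad\text{with}\quad u_k(\tilde x_m)=0\ \text{ for all }k<m.$$

This is possible because the system for the coefficients is triangular, with diagonal entries $\mu_k$.

For each $h\ge1$, the values of the free bits of group $h$ in move $m$ divide $L_m(h)$ into $D_h$ classes. Choose these bits so as to select a class with the least sum of $|e_\tau(\tilde x_m)|$. Give $u_m$ the entries $\omega_h\operatorname{sign}e_\tau(\tilde x_m)$ on the other classes of $L_m(h)$, for all $h\ge1$, and zero entries elsewhere. Here $\operatorname{sign}0=0$. Then $u_m$ is a functional supported on $L_m\setminus L_{m+1}$, and it vanishes at every $b_{\sigma_k}$.

The sum of $|e_\tau(\tilde x_m)|$ over the selected class is at most $4^{-h}$ times the contribution of $L_m(h)$ to $\mu_m$. For $n>m$, the nodes of $L_n$ lie in selected classes with $h\ge n-m$. Therefore

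$$\sum_{\tau\in L_n}|e_\tau(\tilde x_m)|\le4^{m-n}\mu_m\quad\text{for }n>m. \tag{17}$$

At time $n$ we also form a functional

$$v_n=e_{\sigma_n}+\sum_{m<n}t_{m,n}u_m$$

which vanishes at $\tilde x_0,\ldots,\tilde x_{n-1}$. Its coefficients are found for $m=n-1,\ldots,0$ from

$$t_{m,n}\mu_m=-e_{\sigma_n}(\tilde x_m)-\sum_{m<k<n}t_{k,n}u_k(\tilde x_m).$$

If $\mu_m=0$, the right side vanishes by (17), and we take $t_{m,n}=0$. By (17) and downward induction,

$$|t_{m,n}|\le\sum_{k=m+1}^n4^{m-k}2^{k-n}\le2^{m-n}.$$

We have obtained

$$v_n(x_m)=0\ \text{ for }m<n,\qquad v_n(b_{\sigma_k})=\delta_{nk}, \tag{18}$$

and

$$v_n=\sum_{l=0}^n\sum_{h\ge0}2^{-l}\omega_h\,\zeta_{n,l,h}, \tag{19}$$

where $\zeta_{n,l,h}$ is an array on $L_{n-l}(h)$ with entries in $[-1,1]$.

It remains to choose the storage bits of move $n$. Fix a storage coordinate $i_0$ in group $1$; it is not reserved for any register. For $n\ge1$ choose $s_{n,i_0}$ so that coordinate $i_0$ of $y_{\sigma_{n+1}}$ differs by at least $\lambda^{n+1}/2$ from that of the answer given to $x_{n-1}$.

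For each register $\nu=(i,h,l,d)$ with $l\le n$, record the word $w_d$ from the expansion (16) of $s_{n,i}\zeta_{n,l,h}$. Since $j_\nu>j(i)$, this can be done group by group without circularity. All remaining bits are zero.

Define

$$\xi_n^i=5\lambda^{j(i)}\sum_{k\le n}s_{k,i}v_k,$$

and give the answer $(\xi_n^i(x_n))_i$. The next estimate shows that it belongs to $c_0$.

*The norm estimate.* Insert (19), and then the recorded expansions (16), into $\xi_n^i$. A register $\nu=(i,h,l,d)$ contributes the scalar

$$5\lambda^{j(i)}\,\frac{2^{-l}\omega_h(5/8)^d}{2a_h\gamma_\nu}$$

times the sum, over $0\le m\le n-l$, of the functionals $p_{(\nu,L_m(h)),w}$, where $w$ is the word recorded for $\nu$ in move $m+l$. By the definition of the labels, the terms with $m$ in one residue class modulo $\Delta_\nu$ form a chain as in Proposition 6(b). So this sum has norm at most $3\Delta_\nu$, for every $n$. Using (15), we get

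$$\|\xi_n^i\|\le C\lambda^{j(i)}\sum_{h,l,d}2^{-l}(5/8)^d\,4^hD_h^{-1/6}\,|\nu|^{10}\le C\lambda^{j(i)}i^{10}\le C(18^{10}\lambda)^{j(i)}.$$

Fix $\lambda$ so small that the right side is at most $2^{-j(i)}$ for all $i$.

*The operator.* For each $i$ let $\xi^i$ be a weak\* cluster point of $(\xi_n^i)_n$, extended to $X$ with the same norm. Then $g(x)=(\xi^i(x))_i$ is a compact linear operator from $X$ to $c_0$ with $\|g\|\le1/2$. By (18), it agrees with every answer, and $g(b_{\sigma_n})_i=5\lambda^{j(i)}s_{n,i}$.

For $\bar y=\lim y_{\sigma_n}$, Proposition 7 now gives

$$g(R(\bar y))_i=\sum_n\lambda^{n+j(i)}s_{n,i}=\bar y_i.$$

Thus $\bar x=R(\bar y)$. Since $\|\bar y-y_{\sigma_{n+2}}\|\le\lambda^{n+2}/5$, the choice of $s_{n+1,i_0}$ yields

$$\|x_n-\bar x\|\ge2\|g(x_n)-\bar y\|\ge\lambda^{n+2}/2\quad\text{for all }n.$$

The assertion holds with $c=\lambda^3/2$. $\square$

We finally locate (V) among the familiar properties of Banach spaces. In particular, the classes in Theorems 2 and 3 are different.

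**Proposition 10.** *(i) Asplund spaces and spaces of nontrivial Rademacher type have property* (V).

*(ii) There is a separable space with property* (V) *which is not Asplund and has no nontrivial type.*

*(iii) There is a space which contains no copy of $\ell^1$ and fails* (V).

**Proof.** (i) A set of diameter less than $2\varepsilon$ does not $\varepsilon$-shatter any vector, which settles the Asplund case. If $\mathbb B^*$ $\varepsilon$-shatters $z_1,\ldots,z_n$, then the average of $\|\sum s_iz_i\|$ over all signs is at least $\varepsilon n$. In a space of type $p>1$ this average is $O(n^{1/p})$, so $n$ is bounded.

(ii) Let $JT$ be the James tree space. The norm of a function $z$ on the binary tree is the supremum of $\big(\sum_S(\sum_{\tau\in S}z_\tau)^2\big)^{1/2}$ over families of disjoint segments $S$. The space $JT$ is separable. Its dual is nonseparable and is the closed span of the coordinate functionals and the weak\* compact set $A$ of sums along infinite branches [15]. Hence $X=JT\oplus c_0$ is not Asplund and has no nontrivial type.

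List finitely many elements $\varphi_1,\ldots,\varphi_m$ of $A$ in lexicographic order. Each difference $\varphi_{t+1}-\varphi_t$ is a difference of sums along two tails. The tails with a plus sign are pairwise disjoint, and so are those with a minus sign. Therefore

$$\sum_t|(\varphi_{t+1}-\varphi_t)(z)|^2\le4\|z\|^2.$$

If $A$ $\varepsilon$-shatters $n$ vectors, it follows that $4\varepsilon^2(2^n-1)\le4n$. So $\mathrm{vc}(A,\varepsilon)<\infty$ for every $\varepsilon>0$.

For a given $\varepsilon$, the space $X^*$ is covered by countably many weak\* compact sets of the form $\xi+c_1A+\cdots+c_dA+\varepsilon\mathbb B^*$. By Proposition 4(i), each has $2\varepsilon$-nets of size $e^{o(n)}$ on any $n$ vectors of $\mathbb B$. Hence each has finite $\mathrm{vc}(\cdot,3\varepsilon)$. Let $K\subset X^*$ be nonempty and bounded. By Baire's theorem, one of these sets contains a piece of the weak\* closure of $K$, and so a piece of $K$.

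(iii) Let $\Omega=\prod_{n\ge1}\{-1,1\}^n$. For an initial segment $\sigma$ of length $n-1$ and $i\le n$, let $u_{\sigma,i}(\omega)$ be the $i$th sign in $\omega_n$ if $\omega$ begins with $\sigma$, and $0$ otherwise. A sequence of distinct functions of this family has a subsequence whose segments converge to some $\omega^*\in\Omega$. That subsequence tends to zero off $\omega^*$, and a further subsequence also converges at $\omega^*$.

By [11, Theorem 6.3], a uniformly bounded family of continuous functions on a compact space, in which every sequence has a pointwise convergent subsequence, can be represented as follows. There are a Banach space $X$ without a copy of $\ell^1$, vectors $z_u\in\mathbb B$, and a bounded weak\* continuous $\alpha:\Omega\to X^*$ with $u(\omega)=\alpha(\omega)(z_u)$.

Every piece of $\alpha(\Omega)$ contains the images of cylinders determined by arbitrarily long segments $\sigma$. Such an image $1$-shatters the $n$ vectors representing $u_{\sigma,1},\ldots,u_{\sigma,n}$. Thus (V) fails. $\square$

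Two questions are left open. Outside the case of Corollary 8, we have not determined what changes when evaluations beyond $Z_R$ are permitted. Nor have we determined the corresponding classes of spaces for randomized methods.
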